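# Portfolio Selection in Long-Term Investments with Tied Optima: Slow Rebalancing, the Price of Consistency, and the Limits of Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the empirical distribution of market data converges and the limit has a unique optimal portfolio, repeated re-estimation attains that portfolio's performance. This paper asks what convergence alone guarantees when the limit may have several optima. For every continuous criterion of the realized return distribution and every compact set of admissible portfolios, we give a necessary and sufficient condition for one strategy to be consistent on all such data. The condition concerns the mountain passes between tied optima. It also determines the worst-case loss of an investor who insists on consistency in every eventually i.i.d. market.

For Mean-Variance utility with positive risk aversion, a universal strategy exists if and only if the admissible set is convex. If a third central moment with weight $\beta$ is added, one exists on the simplex if and only if $3|\beta|D\le\alpha$, where $\alpha$ is the risk aversion and $D$ is the range of returns. Both impossibility statements already hold in stationary, ergodic, time-reversible markets without redundant assets.

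*Keywords*: Online Learning, Universality, Mean-Variance Portfolio, Non-convex Constraints, Skewness, Mountain Pass.

## 1 Introduction

Consider a fund manager who rebalances every period and is judged on the distribution of the returns actually delivered. Two portfolios can be equally good by this standard while a history divided between them is worse than either. Under Mean-Variance (M-V) utility, for example, alternating between portfolios with different means creates variance of its own. If the data keep changing their verdict between the two, by ever smaller margins, then following the verdict is costly. Ignoring small margins is also costly, because a small margin may turn out to be permanent.

Lam (2024) studies this investor under a *summability condition*: the empirical distributions of the data converge, at no specified rate. He shows that the re-estimated M-V portfolio is consistent when the limiting optimum is unique. He also proposes a tie-breaking rule for choosing among risk aversions, and expects the analysis to extend to higher moments. This suggests the question treated here: **for which criteria and constraints is summability alone enough for consistency?**

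Earlier work lies on either side of this condition. On arbitrary sequences, risk-adjusted criteria generally admit no consistent strategy (Even-Dar, Kearns and Wortman, 2006). For i.i.d. rewards, Sani, Lazaric and Munos (2012) identify the variance cost of switching, and Cassel, Mannor and Zeevi (2018) treat general criteria of the empirical distribution. In ergodic markets, Uziel and El-Yaniv (2017) control an average of conditional risks through a convex program.

The closest general theory is opportunistic approachability, due to Bernstein, Mannor and Shimkin (2014), with polynomial rates obtained by Marinov et al. (2026). Its guarantees improve when nearly all the opponent's actions lie in a small set, which summability does not imply. The idea of moving slowly against an opponent restricted only in frequency also goes back to Bernstein et al. To our knowledge, no characterization under summability was known.

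We borrow the locking sequences of Blum and Blum (1975). Our stability condition is related to the essential components of Kinoshita (1952) and the selection theory of Michael (1956). The argument of Section 4 is an impossibility result for testing ergodic processes, a subject studied by Nobel (2006).

**Paper organization and main results.**

- *Section 2* defines the shortfall of a strategy and the barrier between two mixtures of portfolios.
- *Section 3.1* shows that logarithmic averaging of the re-estimated portfolios is universal whenever the optimal sets are convex.
- *Section 3.2* characterizes all attainable worst-case guarantees, including universality (Theorem 1).
- *Section 3.3* computes the exact price of consistency for an M-V investor who holds one fund at a time.
- *Section 4* proves the convexity criterion (Theorem 2) and the skewness threshold (Theorem 3), with lower bounds in time-reversible ergodic markets.

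## 2 Model settings and problem formalization

There are $m\ge2$ assets with returns $x_n\in\mathcal M=I^m$, where $I=[a,a+D]$ and $a,D>0$. Admissible portfolios form a non-empty compact subset $\mathcal B$ of the simplex $\mathcal B^m$, whose vertices are $e_1,\dots,e_m$. Let $\mathcal P$ and $\Lambda$ be the sets of probability laws on $\mathcal M$ and $\mathcal B$. All spaces of laws carry the weak topology, metrized by the Wasserstein distance $w$ of order one, and are compact.

A *criterion* is a continuous real function $\rho$ of a law on $I$. We write $\rho(Y)$ for its value at the law of $Y$. Examples are the M-V utility $\mathbb EY-\alpha\operatorname{Var}Y$, the growth rate, and the mean of a lower tail. For $X\sim P$, put
$$u_P(b)=\rho(\langle b,X\rangle),\qquad v(P)=\max_{\mathcal B}u_P,\qquad B(P)=\operatorname*{argmax}_{\mathcal B}u_P .$$

A *strategy* chooses $b_n\in\mathcal B$ as a Borel function of $x_1^{n-1}$ and a random seed independent of the market. Define
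$$P_n=\frac1n\sum_{i\le n}\delta_{x_i},\qquad \bar\lambda_n=\frac1n\sum_{i\le n}\delta_{b_i},\qquad \Pi_n=\frac1n\sum_{i\le n}\delta_{(b_i,x_i)} .$$
A sequence $x_1^\infty$ is *summable* if $P_n$ converges.

### 2.1 Shortfall of a strategy and barriers between optima

If $(b,X)$ has law $\Pi$ and $X$ has law $P$, the *shortfall* is
$$R(\Pi)=\big[v(P)-\rho(\langle b,X\rangle)\big]_+ .$$
This is continuous in $\Pi$. Write $R_n=R(\Pi_n)$.

**Definition 1.** A strategy is *consistent* on a sequence, or in a stochastic market, if $R_n\to0$ almost surely. It is *universal* if it is consistent on every summable sequence. A level $r\ge0$ is *attainable* if a single strategy

- is consistent in every market that is i.i.d. after some deterministic time, and
- satisfies $\limsup_nR_n\le r$ almost surely on every summable sequence.

Eventually i.i.d. markets have summable paths almost surely. Hence a universal strategy exists exactly when $0$ is attainable.

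Let $\ell(\lambda,P)=R(\lambda\otimes P)$ and $Z(P)=\{\lambda\in\Lambda:\ell(\lambda,P)=0\}$. For M-V utility, the law of total variance gives
$$\ell(\lambda,P)=\int\big(v(P)-u_P(b)\big)\,d\lambda(b)+\alpha\operatorname{Var}_{b\sim\lambda}\langle b,\mathbb E^PX\rangle. \tag{2.1}$$
The *barrier* between $\lambda$ and $\lambda'$ is
$$H_P(\lambda,\lambda')=\inf_\gamma\max_{0\le t\le1}\ell(\gamma_t,P),$$
where $\gamma$ ranges over continuous paths in $\Lambda$ from $\lambda$ to $\lambda'$. On $\mathcal P$ we use the metric
$$d(P,P')=w(P,P')+\max_\lambda|\ell(\lambda,P)-\ell(\lambda,P')|,$$
which is uniformly equivalent to $w$. The barrier is symmetric, $H_P(\lambda,\lambda)=\ell(\lambda,P)$, and
$$H_P(\lambda,\lambda'')\le\max\{H_P(\lambda,\lambda'),H_P(\lambda',\lambda'')\},\qquad |H_P-H_{P'}|\le d(P,P'). \tag{2.2}$$
It is also uniformly continuous on $\Lambda^2$, because a path can be prolonged by short segments and $\ell$ is uniformly continuous.

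*Remark.* Approximate consistency is always possible. Fix $\epsilon>0$. Keep the current portfolio $b$ while $\ell(\delta_b,P_{n-1})\le\epsilon$, and otherwise move to a point of $B(P_{n-1})$. Once $P_n$ stays within $\epsilon/2$ of its limit, at most one more move occurs, so $\limsup R_n\le\epsilon$. We shall see that removing this tolerance can raise the worst-case loss to a fixed positive constant.

## 3 Strategies and attainable guarantees in deterministic market

The following lemma reduces the performance of a strategy to the function $\ell$.

**Lemma 1.**

(a) *If the $X_n$ are independent with laws $Q_n$, every strategy satisfies $w\big(\Pi_n,\frac1n\sum_{i\le n}\delta_{b_i}\otimes Q_i\big)\to0$ almost surely. If also $Q_n\to P$, then $P_n\to P$ and $R_n-\ell(\bar\lambda_n,P)\to0$ almost surely.*

(b) *Fix a sequence with $P_n\to P$. Let the $b_n$ be independent with laws $\gamma_n$, where $\max_{n\le i\le2n}w(\gamma_i,\gamma_n)\to0$. Then $w(\Pi_n,\gamma_n\otimes P)\to0$ and $R_n-\ell(\gamma_n,P)\to0$ almost surely.*

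*Proof.* For continuous $f$, the variables $f(b_i,X_i)-\int f(b_i,x)\,dQ_i(x)$ are bounded martingale differences, so their averages tend to zero almost surely. A countable dense set of functions $f$ gives the first claim in (a). The second follows from $\frac1n\sum_{i\le n} w(Q_i,P)\to0$ and the uniform continuity of $R$.

In (b), the same argument compares $\Pi_n$ with $\frac1n\sum_{i\le n}\gamma_i\otimes\delta_{x_i}$. For fixed $J$, chaining $J$ doublings gives $\max_{2^{-J}n\le i\le n}w(\gamma_i,\gamma_n)\to0$. Since $J$ is arbitrary, $\frac1n\sum_{i\le n}w(\gamma_i,\gamma_n)\to0$. Thus $w(\Pi_n,\gamma_n\otimes P_n)\to0$, and (b) follows. ∎

### 3.1 Logarithmic averaging for convex sets of optima

**Strategy proposal with slow rebalancing.** Suppose $\mathcal B$ is convex. Choose $\hat b_i\in B(P_{i-1})$ measurably, with $\hat b_1$ arbitrary, and hold
$$b_n=\frac{\sum_{i\le n}\hat b_i/i}{\sum_{i\le n}1/i}. \tag{3.1}$$

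**Proposition 1.** *If $\mathcal B$ and every $B(P)$ are convex, then strategy (3.1) is universal. Moreover, its realized criterion converges to $v(P)$ whenever $P_n\to P$.*

*Proof.* Since $u_{P_n}\to u_P$ uniformly, $\operatorname{dist}(\hat b_i,B(P))\to0$. Distance to a convex set is a convex function and $\sum1/i=\infty$, so $\operatorname{dist}(b_n,B(P))\to0$. Also $\|b_i-b_n\|=O(1/\log n)$ for $n\le i\le2n$. Apply Lemma 1(b) with $\gamma_n=\delta_{b_n}$. ∎

*Remark.* Without averaging, the conclusion fails even in i.i.d. markets. Let $\rho$ be the mean of the worse half of the distribution. Let one asset pay $3/2$, and let the other pay $1$ with probability $1/4$ and $2$ otherwise. Every portfolio has value $3/2$. The choice $\hat b_n$ is one asset or the other according to the sign of a centered random walk. By the arcsine law, the fraction $f$ of time spent in the second asset lies in $[1/3,2/3]$ with probability bounded away from zero. The realized criterion is then $3/2-f/4+o(1)$.

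### 3.2 Characterization of attainable levels

In general the optimal set can jump at a tie, and slow motion may have to cross a barrier. The investor need not follow every optimum, so what matters is whether some of them can be followed.

**Definition 2.** A family of non-empty sets $S(P)\subseteq Z(P)$, $P\in\mathcal P$, is *$r$-stable* if the following holds. For all $P$, $\lambda\in S(P)$ and $\epsilon>0$, every $P'$ sufficiently close to $P$ admits $\lambda'\in S(P')$ with $H_P(\lambda,\lambda')\le r+\epsilon$.

**Theorem 1.** *For every criterion and every compact $\mathcal B$, a level $r\ge0$ is attainable if and only if an $r$-stable family exists. In particular, a universal strategy exists if and only if a $0$-stable family exists.*

*Proof of sufficiency.* Let $S$ be $r$-stable and put $\epsilon_j=2^{-j}$.

*Step 1: a tree of commitments.* We build a finitely branching tree whose nodes $u$ have compact regions $A_u\subseteq\mathcal P$. The root has region $\mathcal P$. A node at depth $j\ge1$ carries a law $P_u$, a point $y_u\in S(P_u)$ and a radius $0<\eta_u\le\epsilon_j$. Its region is $A_u=\{Q:d(Q,P_u)\le3\eta_u\}$. We require:

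- (T1) Each $Q\in A_u$ has some $y\in S(Q)$ with $H_{P_u}(y_u,y)\le r+\epsilon_j$.
- (T2) Each child $u'$ satisfies $H_{P_u}(y_u,y_{u'})\le r+\epsilon_j$.
- (T3) The open balls with centers $P_{u'}$ and radii $\eta_{u'}$, over the children $u'$, cover $A_u$.

Only (T3) is required at the root. To construct the children, choose for each $Q\in A_u$ a point $y$ as in (T1), or any $y\in S(Q)$ at the root. Stability supplies a radius for which $(Q,y)$ satisfies (T1) at the next depth. Then take a finite subcover. Let $\bar\eta_j>0$ be the smallest radius at depths at most $j$.

For a node $u$ with branch $u_1,\dots,u_k=u$, define the compact set
$$K_u=\big\{\lambda:\ \ell(\lambda,P_{u_j})\le3\epsilon_j\ \text{ and }\ H_{P_{u_j}}(\lambda,y_{u_j})\le r+7\epsilon_j\ \text{ for all }j\le k\big\}.$$
This set is non-empty whenever some $Q$ lies in all the regions $A_{u_j}$. Indeed, take $y\in S(Q)$ from (T1) at $u_k$. By (T2) and (2.2), $H_Q(y_{u_j},y)\le r+4\epsilon_j$ for every $j\le k$. Also $\ell(y,Q)=0$. Passing from $Q$ to $P_{u_j}$ costs at most $3\epsilon_j$, so $y\in K_u$.

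Fix a continuous surjection $\phi$ from the Cantor set in $[0,1]$ onto $\Lambda$. The *target* of $u$ is $\lambda_u=\phi(\min\phi^{-1}K_u)$. At the root, or when $K_u$ is empty, choose $\lambda_u$ arbitrarily.

*Step 2: the strategy.* Stage $k$ starts at a deterministic time $t_k$, when the investor observes $\hat P_k=P_{t_k}$. The investor keeps the longest initial part of the current branch whose regions all contain $\hat P_k$. Using (T3), this is extended to depth $k$ by nodes with $d(\hat P_k,P_u)<\eta_u$, taking the first eligible child each time. Let $u(k)$ be the last node, with $u(0)$ the root, and put $\lambda^k=\lambda_{u(k)}$. For $k\ge1$ we have $\lambda^k\in K_{u(k)}$.

For each pair of nodes $u',u$ at depths $k-1,k$, fix a path from $\lambda_{u'}$ to $\lambda_u$ on which
$$\ell(\cdot,P_u)\le H_{P_u}(\lambda_{u'},\lambda_u)+\epsilon_k .$$
There are finitely many such paths. For any sufficiently large $N_k$, each can be divided into $N_k$ steps of $w$-length at most $1/k$. Put $t_{k+1}=2^{N_k}t_k$. For $2^{i-1}t_k<n\le2^it_k$, draw $b_n$ independently from the endpoint of step $i$ on the path for $(u(k-1),u(k))$. Up to time $t_1$, use $\lambda^0$.

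We choose $t_1$ and the $N_k$ so large that
$$\mathbb P\big(d(P_{t_k},P)>\bar\eta_k\big)\le2^{-k} \tag{3.2}$$
for every $P$ and every market that is i.i.d. with law $P$ after time $k$. This is possible because the law of large numbers in $w$ is uniform over $\mathcal P$, and changing $k$ observations moves $P_n$ by $O(k/n)$ in $w$.

On a sequence with $P_n\to P$ we have $P_{u(k)}\to P$. Lemma 1(b) and (2.2) therefore give
$$\limsup_nR_n\le\limsup_kH_P(\lambda^{k-1},\lambda^k)\quad\text{almost surely}. \tag{3.3}$$

*Step 3: summable sequences.* Fix $j$. Eventually $d(\hat P_k,P)\le\bar\eta_j$. A node $u$ of depth at most $j$ added after this time contains all later $\hat P_l$ in its region, because
$$d(\hat P_l,P_u)<\eta_u+2\bar\eta_j\le3\eta_u .$$
Call such a node *safe*. If the first node to fail at some later stage has depth $i\le j$, then depths $i,\dots,j$ are refilled with safe nodes. The next failure among the first $j$ depths must occur at a depth smaller than $i$.

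Hence the node at depth $j$ is eventually a fixed node $u$, and $P\in A_u$. All late targets lie in $K_u$, so (2.2) gives $H_P(\lambda^{k-1},\lambda^k)\le r+10\epsilon_j$ for large $k$. Since $j$ is arbitrary, (3.3) yields $\limsup R_n\le r$.

*Step 4: eventually i.i.d. markets.* By (3.2) and the Borel–Cantelli lemma, almost surely $d(\hat P_k,P)\le\bar\eta_k$ for all large $k$. Since $\bar\eta_k$ is non-increasing, every node added at a late stage is safe, whatever its depth. The depths of successive failures then decrease strictly, so eventually the branch only grows.

From that stage on, the sets $K_{u(k)}$ decrease and the numbers $\min\phi^{-1}K_{u(k)}$ are non-decreasing. Thus $\lambda^k$ converges to some $\lambda$. The bound $\ell(\lambda^k,P_{u(k)})\le3\epsilon_k$ gives $\ell(\lambda,P)=0$. The right side of (3.3) is therefore $H_P(\lambda,\lambda)=0$. ∎

*Proof of necessity.* Fix a strategy attaining $r$. A *schedule* $g$ is a finite or infinite list of laws in $\mathcal P$. Write $\mathbb P_g$ for the joint law of the seed and of independent returns with those laws. A *$(P,\eta)$-extension* of a finite schedule appends finitely many laws, at least one, each at distance less than $\eta$ from $P$. By causality, extending $g$ does not change the law of $(\bar\lambda_n)_{n\le|g|}$.

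*Step 1: locking.* Under an infinite schedule converging to $P$, Lemma 1(a) and Fubini's theorem give $\limsup\ell(\bar\lambda_n,P)\le r$ almost surely. Since $w(\bar\lambda_n,\bar\lambda_{n+1})\to0$, continuity of $H_P$ and (2.2) imply
$$\limsup_n\ \sup_{n'>n}H_P(\bar\lambda_n,\bar\lambda_{n'})\le r\quad\text{almost surely}. \tag{3.4}$$

Fix a finite schedule $h$, a law $P$ and $\eta,\epsilon,\theta>0$. Then there are a $(P,\eta)$-extension $g$ of $h$ and $\eta'\in(0,\eta]$ such that
$$\mathbb P_{g'}\big(H_P(\bar\lambda_{|g|},\bar\lambda_{|g'|})>r+\epsilon\big)\le\theta\quad\text{for every }(P,\eta')\text{-extension }g'\text{ of }g. \tag{3.5}$$
Otherwise, successive violations with $\eta'=\eta,\eta/2,\eta/3,\dots$ would build a schedule converging to $P$ along which these probabilities stay above $\theta$. This contradicts (3.4).

*Step 2: the family.* Say that a closed set $F\subseteq\Lambda$ is *held at $P$* if there are a finite schedule $h$ and $\eta,c>0$ such that
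$$\mathbb P_g(\bar\lambda_{|g|}\in F)\ge c\quad\text{for every }(P,\eta)\text{-extension }g\text{ of }h .$$
Such a set is also held at every $P'$ with $d(P,P')<\eta$. Define
$$F_\epsilon(\lambda,P)=\{\lambda':H_P(\lambda,\lambda')\le r+\epsilon\},$$
$$S(P)=\{\lambda\in Z(P):F_\epsilon(\lambda,P)\text{ is held at }P\text{ for all }\epsilon>0\}.$$

We claim that every closed set held at $P$ meets $S(P)$. This claim completes the proof. Since $\Lambda$ is held everywhere, each $S(P)$ is non-empty. If $\lambda\in S(P)$, then $F_\epsilon(\lambda,P)$ is held at every $P'$ near $P$ and so meets $S(P')$. This is $r$-stability.

*Step 3: proof of the claim.* Let $F$ be held at $P$ with data $h,\eta,c$, and fix $\epsilon>0$. Partition $\Lambda$ into $N$ Borel cells so small that $H_P(\lambda,\lambda')\le2\epsilon$ whenever $\lambda,\lambda'$ share a cell and $\ell(\lambda,P)\le\epsilon$. Take $g,\eta'$ from (3.5) with $\theta=c/(8N)$.

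The schedule $(g,P,P,\dots)$ is eventually i.i.d. By consistency and Lemma 1(a), appending enough copies of $P$ to $g$ gives a schedule $g^*$ with
$$\mathbb P_{g^*}\big(\ell(\bar\lambda_{|g^*|},P)\le\epsilon\big)\ge1-c/2 .$$
Since $F$ is held, there is a cell $C$ such that $\bar\lambda_{|g^*|}$ lies in $C\cap F\cap\{\ell(\cdot,P)\le\epsilon\}$ with probability at least $c/(2N)=4\theta$. Choose $\lambda^\epsilon$ in this set.

Let $g'$ be any $(P,\eta')$-extension of $g^*$, and apply (3.5) to both $g^*$ and $g'$. With $\mathbb P_{g'}$-probability at least $2\theta$, every consecutive pair in the chain
$$\lambda^\epsilon,\quad\bar\lambda_{|g^*|},\quad\bar\lambda_{|g|},\quad\bar\lambda_{|g'|}$$
has barrier at most $r+2\epsilon$. By (2.2), $F_{2\epsilon}(\lambda^\epsilon,P)$ is held at $P$.

Let $\lambda$ be a cluster point of $\lambda^\epsilon$ as $\epsilon\to0$. Then $\lambda\in F\cap Z(P)$. By uniform continuity of $H_P$, each $F_{\epsilon'}(\lambda,P)$ contains one of the held sets $F_{2\epsilon}(\lambda^\epsilon,P)$. Hence $\lambda\in S(P)$. ∎

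**Corollary 1.**

(a) *The level $\sup_P\max_{b,b'\in B(P)}H_P(\delta_b,\delta_{b'})$ is attainable.*

(b) *Suppose $Q_k^+\to P$ and $Q_k^-\to P$, with $Z(Q_k^\pm)\subseteq F_\pm$ for all $k$. Then every attainable level is at least $\inf_{F_-\times F_+}H_P$.*

*Proof.* For (a), take $S(P)=\{\delta_b:b\in B(P)\}$. When $P'$ is close to $P$, every point of $B(P')$ is close to $B(P)$, so this family is stable at the stated level.

For (b), let $S$ be $r$-stable and take $\lambda\in S(P)$. For each $\epsilon>0$, both $F_-$ and $F_+$ contain a point whose barrier to $\lambda$ is at most $r+\epsilon$. Apply (2.2). ∎

### 3.3 The price of consistency in fund selection

Suppose the investor holds one fund at a time, so that $\mathcal B=\{e_1,\dots,e_m\}$. Call $\rho$ *monotone* if $Y\le Y'$ implies $\rho(Y)\le\rho(Y')$, with strict inequality when $Y'-Y$ is a positive constant.

**Corollary 2.**

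(a) *For M-V utility with $\alpha>0$, the smallest attainable level is*
$$r^*=\begin{cases}\alpha^3D^4/64,&\alpha D\le2,\\[2pt](\alpha D-1)^2/(4\alpha),&\alpha D\ge2.\end{cases}$$

(b) *A monotone criterion admits a universal strategy if and only if*
$$\rho\big((1-t)\nu_0+t\nu_1\big)\ge\min\{\rho(\nu_0),\rho(\nu_1)\}$$
*for all laws $\nu_0,\nu_1$ on $I$ and all $t\in[0,1]$.*

*Proof.* Both lower bounds use $F_+=\{\lambda:\lambda(e_1)=1\}$ and $F_-=\{\lambda:\lambda(e_1)=0\}$. Every path between these sets passes through a point with $\lambda(e_1)=1/2$.

(a) If two optimal funds have means differing by $\Delta\ge0$, then (2.1) bounds their barrier by $\alpha\Delta^2/4$. Write the larger mean as $a+z$, so that $\Delta\le z$. That fund has variance at most $z(D-z)$, and equality of the two utilities gives $\Delta\le\alpha z(D-z)$. Therefore
$$\Delta\le\Delta^*:=\max_{0\le z\le D}\min\{z,\alpha z(D-z)\}.$$
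The maximum is attained at $z^*=\max\{D/2,D-1/\alpha\}$, where $\Delta^*=\alpha z^*(D-z^*)$. Since $\alpha(\Delta^*)^2/4=r^*$, Corollary 1(a) shows that $r^*$ is attainable.

For the converse, let fund 1 take the values $a$ and $a+D$ with mean $a+z$. Let all other funds pay the constant $a+z^*-\Delta^*\in I$. At $z=z^*$ the funds tie, and any $\lambda$ with $\lambda(e_1)=1/2$ has shortfall $r^*$. The utility of fund 1 has derivative $1-\alpha(D-2z^*)\ge1$ in $z$ there. Small changes of $z$ thus force $Z$ into $F_+$ or into $F_-$, and Corollary 1(b) applies.

(b) If the inequality holds, the segment between two optimal funds lies in $Z(P)$, and Corollary 1(a) applies.

If it fails, continuity allows us to choose a violating pair supported away from $a$. Write $\nu_t=(1-t)\nu_0+t\nu_1$. After restricting to a subsegment, we may assume $\rho(\nu_0)=\rho(\nu_1)>\rho(\nu_t)$ for all $0<t<1$. Give fund 1 the law $\nu_1$ and every other fund the law $\nu_0$. By monotonicity, lowering fund 1 by a small constant forces $Z$ into $F_-$. Lowering the others forces it into $F_+$. Every attainable level is therefore at least $\rho(\nu_0)-\rho(\nu_{1/2})>0$. ∎

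An M-V investor in funds thus faces a discontinuous choice. Accepting any tolerance $\epsilon>0$ keeps the asymptotic shortfall at most $\epsilon$ on all summable data. Requiring exact consistency in eventually i.i.d. markets raises the best worst-case shortfall to $r^*$.

## 4 Limits of universality in stationary market

By Birkhoff's theorem, almost every path of a stationary market is summable (Lam, 2024, Corollary 2). Universal strategies are therefore consistent in all stationary markets. The lower bounds need a new argument, since a dependent market may be predictable and the investor might profit from this.

Call a market *regular* if it is stationary, ergodic and time-reversible, and the conditional covariance matrix of $X_1$ given $X_{-\infty}^0$ is almost surely positive definite. The last condition is Lam's assumption of no redundant assets. We construct regular markets from two regimes that trap even an investor who knows the current regime.

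**Definition 3.** A *trap* consists of laws $P^{-1},P^{+1}\in\mathcal P$ with positive definite covariance matrices, and a continuous function $T:\mathcal B\to\mathbb R$, with the following property. Let $(b,\Theta)$ have any law on $\mathcal B\times\{-1,1\}$, and let $X$ have conditional law $P^\Theta$ given $(b,\Theta)$. If the law of $(b,X)$ has zero shortfall, then
$$\mathbb ET(b)\ne0\qquad\text{and}\qquad\mathbb E\Theta\cdot\mathbb ET(b)\ge0 .$$

**Lemma 2.** *If a trap exists, no strategy is consistent in all regular markets.*

*Proof.* For a stationary law $\nu$ on $\{-1,1\}^{\mathbb Z}$, draw $(\Theta_n)\sim\nu$ and then conditionally independent returns $X_n\sim P^{\Theta_n}$. If $\nu$ is ergodic and reversible, this market is regular. Indeed, it is a coordinatewise factor of the product of $\nu$ with an i.i.d. process, and its conditional laws given the past are mixtures of $P^{\pm1}$.

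Suppose a strategy is consistent in all these markets. Put
$$s(\nu)=\mathbb E_\nu\Theta_0,\qquad T_n=\frac1n\sum_{i\le n}T(b_i),\qquad p_n(\nu)=\mathbb P_\nu(T_n>0).$$
Each $p_n$ depends linearly on the law of $\Theta_1^n$, so it is affine and continuous in $\nu$.

Let $\nu$ be ergodic and reversible. Apply Lemma 1(a) conditionally on the regimes. Almost surely, every cluster point of the empirical laws of $(b_i,\Theta_i)$ has regime mean $s(\nu)$ and generates zero shortfall. Hence $0$ is not a cluster point of $T_n$. Since $T_{n+1}-T_n\to0$, the sign of $T_n$ is eventually constant. Consequently,
$$p_n(\nu)\text{ converges, with limit }1\text{ if }s(\nu)>0\text{ and limit }0\text{ if }s(\nu)<0. \tag{4.1}$$

Let $\mathcal N$ be the compact set of stationary reversible laws with $s(\nu)=0$. Among all stationary laws, the uniform laws on periodic orbits are dense and the ergodic laws form a $G_\delta$ set (Parthasarathy, 1961). Given $\nu\in\mathcal N$, choose words $\omega_k$ with lengths tending to infinity whose periodic laws converge to $\nu$. Their sums are $o(|\omega_k|)$.

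For $\sigma\in\{-1,0,1\}$, append $o(|\omega_k|)$ letters to make the sum equal to $\sigma$, and then append the mirror image of the resulting word. The corresponding periodic laws $\nu_k^\sigma$ are ergodic and reversible, and their means have sign $\sigma$. They converge to the average of $\nu$ and its reversal, which is $\nu$.

Taking $\sigma=0$ shows that the ergodic laws form a dense $G_\delta$ subset of $\mathcal N$. For $\sigma=1$, put $s_k=s(\nu_k^1)\to0$. Mix $\nu_k^1$ with the constant sequence $-1$, giving the latter weight $s_k/(1+s_k)$. These mixtures lie in $\mathcal N$ and converge to $\nu$. By (4.1), they satisfy $\liminf_np_n\ge1/(1+s_k)$. Thus, for every $N$, the open set
$$\{\nu\in\mathcal N:p_n(\nu)>2/3\text{ for some }n\ge N\}$$
is dense in $\mathcal N$. Taking $\sigma=-1$ gives the same conclusion with $p_n(\nu)<1/3$. By Baire's theorem, some ergodic $\nu\in\mathcal N$ belongs to all these sets. This contradicts (4.1). ∎

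### 4.1 Mean-Variance utility under portfolio constraints

**Theorem 2.** *For M-V utility with $\alpha>0$, the following are equivalent:*

(a) *$\mathcal B$ is convex.*

(b) *A universal strategy exists.*

(c) *Some strategy is consistent in every regular market.*

*Proof.* The M-V utility is concave in $b$, so (a) implies (b) by Proposition 1. We have seen that (b) implies (c). It remains to build a trap when $\mathcal B$ is not convex.

As $\mathcal B$ is closed, there are $b^\pm\in\mathcal B$ whose midpoint $o$ is not in $\mathcal B$. Put $e=(b^+-b^-)/2$ and write
$$b=o+T(b)e+z(b),\qquad z(b)\perp e .$$
Both $T$ and $z$ are affine, with $T(b^\pm)=\pm1$ and $z(b^\pm)=0$. Choose $K>0$ such that $K\|z(b)\|^2>1$ for every $b\in\mathcal B$ with $T(b)=0$. For $c\in[-1,1]$, let
$$f_c(b)=(T(b)-c)^2+K\|z(b)\|^2 .$$
Comparison with $b^\pm$ gives $\min_{\mathcal B}f_c\le1$, so no minimizer has $T=0$. The difference between the minima of $f_c$ over $\mathcal B\cap\{T\ge0\}$ and $\mathcal B\cap\{T\le0\}$ is continuous in $c$. It is positive at $c=-1$ and negative at $c=1$. Fix a value of $c$ where it vanishes. Then $f_c$ has minimizers with both signs of $T$.

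Let $\xi',\xi''$ and the coordinates of $\xi\in\mathbb R^m$ be independent fair signs. For $\epsilon>0$, put $\kappa=2\alpha\epsilon^2$ and define $P^\theta$ by
$$\langle b,X\rangle=a+\frac D2+\kappa T(b)+\epsilon\theta+\epsilon\Big[\xi'+\xi''\big(T(b)-c+1-2\alpha\epsilon\theta\big)+\sqrt K\langle z(b),\xi\rangle\Big].$$
The right side is affine in $b$, so its values at the vertices define $X$. For small $\epsilon$ we have $X\in\mathcal M$.

The covariance matrix is positive definite. Indeed, if $\langle h,X\rangle$ is constant, the coefficient of $\xi'$ gives $\sum_jh_j=0$. The coefficients of $\xi''$ and $\xi$ then show that the components of $h$ along $e$ and orthogonal to $e$ both vanish.

Now let $(b,\Theta)$ be arbitrary, and write $s=\mathbb E\Theta$ and $\tau=T(b)$. The variance of the portfolio return is
$$\operatorname{Var}(\kappa\tau+\epsilon\Theta)+\epsilon^2\,\mathbb E\big[1+(\tau-c+1-2\alpha\epsilon\Theta)^2+K\|z(b)\|^2\big].$$
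The two terms in $\mathbb E[\tau\Theta]$ cancel, because $2\kappa\epsilon=4\alpha\epsilon^3$. Expanding the rest gives
$$\rho(\langle b,X\rangle)=C(s)-\alpha\epsilon^2\,\mathbb E\big[f_c(b)-4\alpha\epsilon s\,\tau\big]-\alpha\kappa^2\operatorname{Var}\tau ,$$
where $C(s)$ depends on the law of $(b,\Theta)$ only through $s$.

The same formula holds for constant portfolios. Zero shortfall therefore forces $\tau$ to be constant and $b$ to minimize $f_c-4\alpha\epsilon sT$ over $\mathcal B$ almost surely. If $s=0$, this gives $\tau\ne0$. If $s>0$, comparison with a minimizer $b'$ of $f_c$ having $T(b')>0$ gives $\tau\ge T(b')>0$. The case $s<0$ is symmetric. We have a trap, and Lemma 2 applies. ∎

In particular, allowing at most $k$ of the $m$ assets, for any $1\le k<m$, rules out universality.

### 4.2 Mean-Variance utility with a third moment

We now test the extension to higher moments suggested by Lam (2024, Section 5).

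**Theorem 3.** *Let $\mathcal B=\mathcal B^m$, $\alpha>0$, $\beta\in\mathbb R$ and*
$$\rho(Y)=\mathbb EY-\alpha\operatorname{Var}Y+\beta\,\mathbb E(Y-\mathbb EY)^3 .$$
*If $3|\beta|D\le\alpha$, strategy (3.1) is universal. If $3|\beta|D>\alpha$, no strategy is consistent in all regular markets.*

*Proof.* Let $Y$ be a portfolio return and $G$ the centered return of a direction in the simplex. The second derivative of $u_P$ in that direction is
$$-2\alpha\,\mathbb EG^2+6\beta\,\mathbb E[(Y-\mathbb EY)G^2]\le(6|\beta|D-2\alpha)\,\mathbb EG^2 .$$
The first assertion follows from Proposition 1.

Suppose $3|\beta|D>\alpha$. Choose a variable $V$ with two values in the interior of $I$, close to its endpoints. By making the appropriate value rare, we obtain an event $A$ of probability $p\in(0,1)$ on which $V-\mathbb EV$ equals a constant $g$ with $3\beta g>\alpha$.

Let $\zeta$ be bounded, with $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^3=-\operatorname{sgn}\beta$. Let $\xi_3,\dots,\xi_m$ be fair signs, and take $V$, $\zeta$ and the signs independent. Put $T(b)=b_1-b_2$, where subscripts now denote coordinates, and $\kappa=|\beta|p\epsilon^3$. Define $P^\theta$ by
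$$\langle b,X\rangle=V+T(b)\big(\epsilon\zeta\mathbb 1_A+\kappa+\eta\theta\big)+\eta\sum_{j\ge3}b_j\xi_j .$$
For small $\epsilon,\eta>0$ we have $X\in\mathcal M$. Its covariance matrix is positive definite, since $X$ is an invertible affine image of the uncorrelated non-constant variables $V,\zeta\mathbb 1_A,\xi_3,\dots,\xi_m$.

Let $(b,\Theta)$ be arbitrary. Write $\tau=T(b)\in[-1,1]$, $s=\mathbb E\Theta$ and $\Phi_\eta(b)=\rho(\langle b,X\rangle)$.

First take $\eta=0$. Given $b$, the return has mean $\mathbb EV+\kappa\tau$, variance $\operatorname{Var}V+p\epsilon^2\tau^2$, and criterion
$$\rho(V)+q\tau^2+\kappa\tau(1-\tau^2),\qquad q=p\epsilon^2(3\beta g-\alpha)>0 .$$
Thus $\Phi_0(e_1)=\Phi_0(e_2)=\rho(V)+q$. Decomposing the second and third central moments by conditioning on $b$ gives
$$\begin{aligned}\Phi_0(e_1)-\Phi_0(b)={}&\mathbb E\big[(1-\tau^2)(q-\kappa\tau)\big]+\alpha\kappa^2\operatorname{Var}\tau\\&-3\beta\kappa p\epsilon^2\operatorname{Cov}(\tau,\tau^2)-\beta\kappa^3\,\mathbb E(\tau-\mathbb E\tau)^3 .\end{aligned}$$
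We have $|\operatorname{Cov}(\tau,\tau^2)|\le2\mathbb E(1-\tau^2)$ and $|\mathbb E(\tau-\mathbb E\tau)^3|\le2\operatorname{Var}\tau$. Since $\kappa/q\to0$ as $\epsilon\to0$, we can fix $\epsilon$ and $c_0>0$ such that, for every law of $b$,
$$\Phi_0(e_1)-\Phi_0(b)\ge c_0\big(\mathbb E(1-\tau^2)+\operatorname{Var}\tau\big)\ge c_0\big(1-|\mathbb E\tau|\big). \tag{4.2}$$

Let $b^*=e_1$ if $\mathbb E\tau\ge0$, and $b^*=e_2$ otherwise. Then $\mathbb E\|b-b^*\|_1\le2(1-|\mathbb E\tau|)$. The difference $\Phi_\eta-\Phi_0$ is $\eta$ times a fixed polynomial in $\eta$ and finitely many moments of $(b,\Theta)$. Replacing $b$ by $b^*$ changes each of these moments by at most a constant times $\mathbb E\|b-b^*\|_1$. Hence (4.2) gives, for $\eta\le1$,
$$\Phi_\eta(b^*)-\Phi_\eta(b)\ge(c_0-C\eta)\big(1-|\mathbb E\tau|\big),$$
where $C$ depends neither on $\eta$ nor on the law of $(b,\Theta)$.

For small $\eta$, zero shortfall therefore forces $b=b^*$ almost surely, and $b^*$ must be at least as good as the other of $e_1,e_2$. The criterion is additive over independent summands, and $\Theta$ has third central moment $-2s(1-s^2)$. So
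$$\Phi_\eta(e_1)-\Phi_\eta(e_2)=2\eta s\big[1-2\beta\eta^2(1-s^2)\big].$$
For small $\eta$ this has the sign of $s$. Thus $\mathbb E\tau=\pm1$ and $s\,\mathbb E\tau\ge0$. We have a trap, and Lemma 2 completes the proof. ∎

## 5 Concluding remarks and potential extensions

Summability suffices for consistency exactly when some family of zero-shortfall mixtures can be followed through small changes of the market without crossing a positive barrier. For M-V utility this makes the absence of redundant assets unnecessary, while convexity of the constraints is necessary. With a third moment, universality holds precisely as long as the criterion is concave in the portfolio in every market.

The results have three limitations. The general strategy of Theorem 1 is randomized and is not claimed to be efficient, although (3.1) is deterministic and explicit. Continuity of the criterion excludes quantiles, and excludes the Sharpe ratio unless its denominator is regularized. Finally, we proved that universality is equivalent to consistency in regular markets only for the criteria of Theorems 2 and 3. For other criteria, the predictability of an ergodic market might let the investor avoid a barrier, and we leave that characterization open.
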